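# AN APPROXIMATION ALGORITHM FOR GENERALIZED NASH GAMES WITH GAUSSIAN INTERACTIONS, AND A SHARP NOISE THRESHOLD ON THE BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take any game with $n$ variables, boundedly many per player, whose pseudo-gradient is $L$-Lipschitz, and add independent Gaussian interactions of variance $\sigma^2/n$. When the shared feasible set is a Euclidean ball, the complexity of approximating a variational equilibrium changes exactly at $\sigma=2L$. Above this value, any fixed root mean square accuracy is reached in polynomial time with high probability, with no monotonicity assumption. Below it, some fixed accuracy requires exponentially many evaluations for the worst unperturbed games. If the unperturbed game is also monotone, the algorithm works for every $\sigma$ and every closed convex subset of the ball. The degree of the polynomial depends on the accuracy. The number of products with the random matrix and its transpose does not depend on $n$.

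*Key words and phrases.* Generalized Nash equilibrium, variational inequality, smoothed analysis, random matrices.

## 1. Introduction

In a Generalized Nash Equilibrium Problem (GNEP) with shared constraints, $N$ players choose the blocks $x_i\in\mathbb R^{n_i}$ of a vector $x\in\mathbb R^n$, which must lie in a closed convex set $K$. Player $i$ minimizes a loss $h_i$ over the choices that the others leave feasible. Put $F=[\nabla_{x_i}h_i]_i$ and let $N_K$ be the normal cone. If each loss is convex in its own block, every solution of $0\in F(x)+N_K(x)$ solves the GNEP. These solutions are the *variational equilibria*; see the survey [6].

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and product, and also for the Frobenius norm and product of matrices. For vectors we set
$$\|x\|=|x|/\sqrt n,\qquad (x,y)=\langle x,y\rangle/n,\qquad \mathbb B=\{x:\|x\|\le1\}.$$
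A point $x\in K$ is an *$\varepsilon$-solution* if $\|F(x)+\nu\|\le\varepsilon$ for some $\nu\in N_K(x)$. It becomes an exact variational equilibrium after linear terms, with root mean square coefficient at most $\varepsilon$, are added to the losses.

Matioli, Sosa and Yuan [10] gave a projection method whose cluster points are equilibria when an associated convex feasibility problem is solvable. This hypothesis is the Minty condition, under which a polynomial algorithm is now known [2]. For general Lipschitz operators, exponentially many evaluations are needed, even at constant accuracy [8, 14]. On randomly generated games, however, the iteration counts in [10] appeared not to depend on the number of variables, and the authors left this for future study. We ask how much randomness can take the place of a structural hypothesis.

Starting from a game with losses $h_i^0$ and operator $F_0$, we consider
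$$h_i(x)=h_i^0(x)-\sigma\sum_{j\ne i}\langle x_i,A_{ij}x_j\rangle,\qquad F(x)=F_0(x)-\sigma Ax. \tag{1}$$
The diagonal blocks of $A$ vanish, and its other entries are independent $\mathcal N(0,1/n)$ variables. The added terms preserve convexity in each player's own block. The data $F_0$ and $K$ are chosen before $A$ is drawn, and $n_i\le d$ for all $i$.

Throughout, $d,\sigma,\varepsilon$ and the Lipschitz constant $L$ of $F_0$ are fixed. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in the admissible $F_0$ and $K$. Real arithmetic operations, Gaussian samples, evaluations of $F_0$ and projections onto $K$ have unit cost. We prove the following.

1. Let $K=\mathbb B$ and $\sigma>2L$. For **every** $L$-Lipschitz $F_0$, an $\varepsilon$-solution is found w.h.p. in polynomial time (Theorem 3.6).
2. Let $K=\mathbb B$ and $0<\sigma<2L$. For some $\varepsilon>0$, any algorithm that succeeds with probability $3/4$ for every $L$-Lipschitz $F_0$ needs $2^{\Omega(n)}$ evaluations of $F_0$ (Theorem 4.1).
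3. If $F_0$ is monotone and Lipschitz, the conclusion of item 1 holds for every $\sigma>0$ and every nonempty closed convex $K\subset\mathbb B$ (Theorem 3.5).

Model (1) is a smoothed analysis in the sense of [16], with noise of constant operator norm. Bimatrix games remain PPAD-hard under small constant noise [4]. Purely random many-player games have been studied through learning dynamics, which may fail to converge [5]. Random complementarity problems are analysed in [1] in a strongly monotone regime, and algorithmic thresholds for rotationally invariant random equations appear in [12]. We know of no earlier result that locates a noise threshold when the unperturbed nonlinear operator is arbitrary.

Several ideas come from elsewhere. Building a solution from small orthogonal increments is due to Subag [17] and Montanari [11]; see [13] for a version with a matrix and its transpose. Our conditioning argument is Bolthausen's [3]. Lemma 2.2 is a discrete analogue of the stochastic representation of mean curvature flow [15]. It parallels the preservation of distance-decreasing graphs by that flow [19], and its proof uses the monotonicity argument for forward-backward equations [9].

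Section 2 constructs an averaging operation on monotone maps. Section 3 presents and analyses the algorithm. The lower bound and some comments are in Section 4.

## 2. Previous results

Filling the diagonal blocks of $A$ with our own samples gives a matrix $G$ with independent $\mathcal N(0,1/n)$ entries. Then $\|G\|_{op}\le3$ w.h.p., and $\|G-A\|_{op}\to0$ in probability.

For a standard Gaussian vector $\xi$ and a locally Lipschitz map $Y$ whose derivative has polynomial growth, we use integration by parts and the Poincaré inequality:
$$E[Y(\xi)\xi^T]=E\,DY(\xi),\qquad E|Y-EY|^2\le E|DY|^2.$$
We also use Mirsky's inequality: the ordered vector of singular values is a 1-Lipschitz function of a matrix in the Frobenius norm.

Fix $\mu\in(0,1/4]$ and an integer $k\ge\mu^{-4}$, and put
$$\omega=\mu^{-1}k^{-1/4}\le1.$$
The step $\delta$ always lies in $[k^{-2},6/k]$. Constants $C$ depend only on fixed parameters such as $\mu$ and $k$, never on $n$. The symbol $\Delta$ denotes a difference between two instances of a quantity.

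Let $\mathcal M$ be the class of maps $\varphi:\mathbb R^n\to\mathbb R^n$ with
$$\langle\Delta z,\Delta\varphi\rangle\ge\mu\,(|\Delta z|^2+|\Delta\varphi|^2). \tag{2}$$
These maps are $\mu^{-1}$-Lipschitz. The matrices in $\mathcal M$ form a compact convex set $\mathcal H$, and their singular values lie in $[\mu,\mu^{-1}]$. If $\varphi\in\mathcal M$, then $D\varphi\in\mathcal H$ almost everywhere.

For $H\in\mathcal H$ and $\lambda\in[0,1]$, define
$$W=(I-\lambda H)(I+\lambda H)^{-1},\qquad S=\sqrt2\,(I+\lambda H)^{-1}(I+W^TW)^{-1/2},\qquad R=HS. \tag{3}$$
Finally, let $\Theta(V)=(2I-\bar V^T\bar V)^{1/2}$, where $\bar V$ is the Frobenius projection of $V$ onto $\{\|V\|_{op}\le1\}$.

**Lemma 2.1.** *The matrices in (3) have the following properties.*

1. *$S^TS+\lambda^2R^TR=I$ and $SS^T=(I+\lambda^2H^TH)^{-1}$. If $\lambda=0$, then $S=I$.*
2. *$S+\lambda R=\Theta(S-\lambda R)$, and $\Theta$ is nonexpansive.*
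3. *For two matrices in $\mathcal H$ and the same $\lambda$, $\langle\Delta S,\Delta R\rangle\le0$.*

*Proof.* Put $U=S+\lambda R=\sqrt2(I+W^TW)^{-1/2}$ and $V=S-\lambda R=WU$. Then $U^2+V^TV=2I$, which gives item 1. Since $H$ is monotone, $\|W\|_{op}\le1$. Hence $U\succeq I$, $\|V\|_{op}\le1$ and $U=\Theta(V)$.

Now take any $V,V'$ of operator norm at most one, with images $U,U'\succeq I$ under $\Theta$. Then
$$U\,\Delta U+\Delta U\,U'=-V^T\Delta V-\Delta V^TV'.$$
Pairing with $\Delta U$ gives $2|\Delta U|^2\le2|\Delta V||\Delta U|$. Projections are nonexpansive, so item 2 follows. Item 3 is trivial for $\lambda=0$. Otherwise it follows from $4\lambda\langle\Delta S,\Delta R\rangle=|\Delta U|^2-|\Delta V|^2$. □

**Lemma 2.2.** *Fix $\varphi\in\mathcal M$, $\delta$ and $\lambda$. For each $z$ there is exactly one $H=H(z)\in\mathcal H$ such that, with $S,R$ given by (3),*
$$H=E\,D\varphi(Z),\qquad Z=z+\sqrt\delta\,S\xi. \tag{4}$$
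*Put $\tilde\varphi(z)=E\varphi(Z)$.*

1. *For two points $z,z'$ and the same $\xi$,*
$$\langle\Delta z,\Delta\tilde\varphi\rangle\ge E\langle\Delta Z,\Delta\varphi(Z)\rangle. \tag{5}$$
2. *The map $\tilde\varphi$ lies in $\mathcal M$ and inherits any modulus of strong monotonicity of $\varphi$. The maps $S,R,H$ are $C$-Lipschitz in $z$, and*
$$E|\Delta Z|^2+E|\Delta\varphi(Z)|^2\le\mu^{-2}|\Delta z|^2. \tag{6}$$
3. *Suppose $\delta$ and $\lambda$ change by at most $\eta\le1$, and $\varphi$ changes within $\mathcal M$ by at most $\eta(1+|z|)$ at every $z$. Then $S,R,H,\tilde\varphi$ change by at most $C\sqrt{n\eta}\,(1+|z|)$ at every $z$.*

*Proof.* The map $H\mapsto E\,D\varphi(Z)=\delta^{-1/2}E[\varphi(Z)\xi^T]S^{-1}$ is continuous from $\mathcal H$ to $\mathcal H$. Brouwer's theorem gives a solution of (4), and every solution satisfies
$$E[\varphi(Z)\xi^T]=\sqrt\delta\,R. \tag{7}$$
For any two solutions, at $z$ and $z'$, this gives
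$$E\langle\Delta Z,\Delta\varphi(Z)\rangle=\langle\Delta z,E\Delta\varphi(Z)\rangle+\delta\langle\Delta S,\Delta R\rangle.$$
Lemma 2.1(3) yields (5). If $z=z'$, then (2) forces $S=S'$, and (4) gives $H=H'$.

Combining (5), (2) and Jensen's inequality shows that $\tilde\varphi\in\mathcal M$. The same argument preserves any strong monotonicity modulus. Since $\tilde\varphi$ is $\mu^{-1}$-Lipschitz, (6) follows. The Lipschitz bounds follow from (6), Bessel's inequality applied to (7), and $H=RS^{-1}$.

For item 3, primes denote the changed data, at the same $z$. For fixed $H'$, the matrices $\sqrt\delta S$ and $\sqrt\delta R$ from (3) are $C$-Lipschitz in $(\delta,\lambda)$ in operator norm. Lemma 2.1(3) and (7) therefore give
$$E\langle Z-Z',\varphi(Z)-\varphi'(Z')\rangle=\langle\sqrt\delta S-\sqrt{\delta'}S',\sqrt\delta R-\sqrt{\delta'}R'\rangle\le Cn\eta.$$
With $t^2=E|Z-Z'|^2$, the left side is at least $\mu t^2-C\eta(\sqrt n+|z|)t$. Thus $t\le C\sqrt{n\eta}(1+|z|)$. A bound of the same form holds for the $L^2$ norm of $\varphi(Z)-\varphi'(Z')$, and we conclude as in item 2. □

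The next lemma lets us bound the total oscillation of the Jacobians, however $\lambda$ varies from step to step. For $M\in\mathcal H$ put
$$M_s=(M+M^T)/2,\qquad \Psi(M)=\operatorname{tr}\big[(I+M^TM)M_s^{-1}\big].$$
By (2), $0\le\Psi\le n/\mu$.

**Lemma 2.3.** *For almost every $z$, the matrices $M=D\varphi(Z)$ and $\tilde M=D\tilde\varphi(z)$ satisfy*
$$E|M-\tilde M|^2\le2\mu^{-3}\big(E\Psi(M)-\Psi(\tilde M)\big).$$

*Proof.* Take $z$ where $S$ and $\tilde\varphi$ are differentiable. Let $T$ be the Jacobian of $z\mapsto z+\sqrt\delta S(z)\xi$. Difference quotients are bounded by $C(1+|\xi|)$, so dominated convergence and (5) give
$$ET=I,\qquad E[MT]=\tilde M,\qquad E[T^TM_sT]\preceq\tilde M_s.$$
Let $B=\binom IM$, $\tilde B=\binom I{\tilde M}$ and
$$Y=BM_s^{-1/2}-\tilde B\tilde M_s^{-1}T^TM_s^{1/2}.$$
Since $E[BT]=\tilde B$, expanding the square yields
$$E|Y|^2\le E\Psi(M)-2\Psi(\tilde M)+\Psi(\tilde M).$$
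The block row $(-\tilde M\ \ I)$ annihilates $\tilde B$, so $(-\tilde M\ \ I)Y=(M-\tilde M)M_s^{-1/2}$. Hence $|M-\tilde M|^2\le\mu^{-1}(1+\mu^{-2})|Y|^2$. □

We now iterate. Given $\varphi\in\mathcal M$, $\delta$ and $\lambda=(\lambda_1,\dots,\lambda_k)\in[0,1]^k$, set $\varphi_k=\varphi$. Let $\varphi_{j-1}=\tilde\varphi_j$ be obtained from Lemma 2.2 with $(\delta,\lambda_j)$. For independent standard Gaussian vectors $\xi_j$, define
$$Z_0=0,\qquad Z_j=Z_{j-1}+\sqrt\delta\,S_j\xi_j,\qquad X_j=\varphi_j(Z_j). \tag{8}$$
Here $H_j,S_j,R_j$ are the matrices of that lemma for $(\varphi_j,\delta,\lambda_j)$ at $Z_{j-1}$. Put
$$r_j=X_j-X_{j-1}-\sqrt\delta R_j\xi_j,\qquad a_j=\frac{E|R_j|^2}{n},\qquad q=\frac1k+\|X_0\|^2+\delta\sum_{j=1}^ka_j.$$
Given the past, $r_j$ is centred and, by (7), uncorrelated with $\xi_j$. Together with Lemma 2.1(1), this gives
$$\frac1k\le q\le\frac1k+E\|X_k\|^2,\qquad E\|Z_k\|^2\le k\delta,\qquad a_j\ge\mu^2/2. \tag{9}$$

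We call $(\varphi,\delta,\lambda)$ *balanced* if $q=k\delta$ and
$$a_j\le1,\qquad\lambda_j(1-a_j)=0\qquad(1\le j\le k). \tag{10}$$
By Lemma 2.2 and bounded convergence, $a_j$ and $q$ are continuous under the changes of data described in Lemma 2.2(3). Also, $\lambda_j=1$ implies $a_j<1$. Hence (10) holds at every fixed point of
$$\lambda_j\mapsto\Pi_{[0,1]}(\lambda_j+a_j-1)\qquad(1\le j\le k), \tag{11}$$
where $\Pi$ denotes projection.

**Lemma 2.4.** *Assume (10), and put $\lambda_{k+1}=0$.*

1. *$\sum_jE\|r_j\|^2\le18\omega^4$.*
2. *If $j<k$ and $\lambda_{j+1}=0$, then $\lambda_j=0$.*
3. *$\delta\sum_{j=1}^k(\lambda_{j+1}-\lambda_j)^2\le54\omega^2$.*

*Proof.* For $j\ge1$, $Z_j$ has a density. So $M_j=D\varphi_j(Z_j)$ exists almost surely, and its mean given the past is $H_j$. Sum Lemma 2.3 over $j\ge2$ and use $E|M_1-H_1|^2\le n\mu^{-2}$. This gives
$$\sum_{j\ge1}E|M_j-H_j|^2+\sum_{j\ge2}E|H_j-M_{j-1}|^2\le3n\mu^{-4}. \tag{12}$$

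(1) The Jacobian of $r_j$ in $\xi_j$ is $\sqrt\delta(M_j-H_j)S_j$. Apply the Poincaré inequality and (12).

(2) If $\lambda_{j+1}=0$, then $\varphi_j$ is a Gaussian convolution of $\varphi_{j+1}$, so $M_j=H_{j+1}=R_{j+1}$. Thus $E|H_j|^2\le E|M_j|^2=na_{j+1}\le n$. If $\lambda_j>0$, then $|R_j|<|H_j|$, so $a_j<1$. This contradicts (10).

(3) Let $f_\ell(\tau)=\tau^2/(1+\ell^2\tau^2)$. Then $a_j=\mathbf Ef_{\lambda_j}(\tau)$, where $\tau$ is the singular value of $H_j$ with a uniformly random index and $\mathbf E$ also averages over that index.

Consider two adjacent indices at most $k$, with parameters $\ell>\ell'$, matrices $H,H'$ and singular values $\tau,\tau'$. By (10), $\mathbf Ef_\ell(\tau)=1\ge\mathbf Ef_{\ell'}(\tau')$. We have $f_{\ell'}-f_\ell\ge(\ell^2-\ell'^2)f_\ell^2$, and $\sqrt{f_{\ell'}}$ is 1-Lipschitz. The inequalities of Jensen and Mirsky give
$$\sqrt{1+\ell^2-\ell'^2}\le(\mathbf Ef_{\ell'}(\tau))^{1/2}\le1+(E|H-H'|^2/n)^{1/2}.$$
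Hence $(\ell-\ell')^2\le\ell^2-\ell'^2\le3(E|H-H'|^2/n)^{1/2}$.

By (12), $\sum_{j\ge2}E|H_j-H_{j-1}|^2\le6n\mu^{-4}$. The Cauchy–Schwarz inequality now gives
$$\sum_{j=1}^k(\lambda_{j+1}-\lambda_j)^2\le1+3\sqrt{6k}\,\mu^{-2}\le9\sqrt k\,\mu^{-2}.$$
Multiply by $\delta\le6/k$. □

## 3. The Algorithm

The algorithm runs the process (8), which ends on the graph of $\varphi$. It manufactures the noise $\xi_j$ from products with $G$ and $G^T$, so that $Z_k$ is also close to $GX_k$.

Its parameters are $\varphi,\delta,\lambda$ and numbers $s_1,\dots,s_k\in[0,6]$. Until Lemma 3.4 we assume that the data are balanced and that
$$s_j=\delta\sum_{l>j}(1-a_l)\qquad(0\le j\le k).$$
In particular, $s_0=\|X_0\|^2+1/k$ and $s_k=0$. All vectors drawn below are independent and standard Gaussian.

**Algorithm 3.1.**

**Initial step:** Draw $g_1,b_1,\chi_0$. Set $Z_0=0$ and $p_0=\varphi_0(0)+k^{-1/2}\chi_0$.

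**Iterative step:** For $j=1,\dots,k$, draw $\chi_j,\zeta_j,\zeta_j'$.

a) Compute $H_j,S_j,R_j$ at $Z_{j-1}$, and set
$$\xi_j=S_j^Tg_j+\lambda_jR_j^Tb_j,\qquad Z_j=Z_{j-1}+\sqrt\delta\,S_j\xi_j.$$

b) Set $y_j=p_{j-1}+\sqrt\delta R_j\xi_j$ and
$$v_j=\frac{\sqrt\delta}{s_j+\delta}\,y_j+\sqrt{\frac{s_j}{s_j+\delta}}\,\chi_j,\qquad p_j=y_j-\sqrt\delta\,v_j,\qquad w_j=S_jR_j^T(b_j-\lambda_jH_jg_j).$$

c) Let $\bar v_j$ and $\bar w_j$ be the next Gram–Schmidt vectors of the sequences $(v_l)$ and $(w_l)$, normalized in $\|\cdot\|$. In case of linear dependence, choose any new orthogonal unit vector. Let $P_j$ and $Q_j$ project onto the spans of $\bar v_1,\dots,\bar v_j$ and $\bar w_1,\dots,\bar w_j$, with $P_0=Q_0=0$. Set
$$g_{j+1}=(I-Q_{j-1})G\bar v_j+Q_{j-1}\zeta_j,\qquad b_{j+1}=(I-P_j)G^T\bar w_j+P_j\zeta_j'.$$

**Output:** $Z_k$ and $X_k=\varphi(Z_k)$.

By Lemma 2.1(1), $S_jS_j^T=I-\lambda_j^2S_jR_j^TH_j$. Therefore
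$$S_j\xi_j=g_j+\lambda_jw_j. \tag{13}$$

**Lemma 3.1.** *The vectors $g_j,b_j,\chi_j$ are independent and standard Gaussian, and $(Z_j)$ has the law (8). Moreover,*
$$G\bar v_j=g_{j+1}+\sum_{l<j}\big[(b_{l+1},\bar v_j)-(g_{j+1},\bar w_l)\big]\bar w_l. \tag{14}$$

*Proof.* We use induction. Given everything seen before the products of step $j$, the matrix $(I-Q_{j-1})G(I-P_{j-1})$ has the law it would have for deterministic projections. It splits into three independent Gaussian parts, given by
$$(I-Q_{j-1})G\bar v_j,\qquad(I-P_j)G^T\bar w_j,\qquad(I-Q_j)G(I-P_j).$$
The two products reveal only the first two parts, so the induction continues. These two parts have covariances $I-Q_{j-1}$ and $I-P_j$, and step c) completes them to standard Gaussian vectors. By Lemma 2.1(1), $\xi_j$ is standard Gaussian given the earlier $g_l,b_l,\chi_l$.

For $l<j$ we have $P_l\bar v_j=0$, so $(\bar w_l,G\bar v_j)=(b_{l+1},\bar v_j)$. Together with $(I-Q_{j-1})G\bar v_j=(I-Q_{j-1})g_{j+1}$, this gives (14). □

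Write $\approx$ when a difference tends to zero in probability, uniformly over balanced data. For vectors the difference is measured in $\|\cdot\|$.

**Lemma 3.2.** *For $l\le j$,*
$$\bar v_j\approx v_j,\qquad\bar w_j\approx w_j/\sqrt{a_j},\qquad(b_l,v_j)\approx\lambda_j\mathbf 1_{\{l=j\}},\qquad(g_{j+1},\bar w_l)\approx0.$$
*Also $\|\sum_jr_j\|^2\approx\sum_jE\|r_j\|^2$, and w.h.p. $\|Z_j\|\le3$ for all $j$.*

*Proof.* The coordinates need not be independent, so we first prove concentration for the process itself. If $f$ is 1-Lipschitz for $|\cdot|$, the Poincaré inequality gives
$$\operatorname{Var}f(Z_j)\le\delta+\operatorname{Var}E[f(Z_j)\mid Z_{j-1}].$$
By (6), the conditional mean is a $\mu^{-1}$-Lipschitz function of $Z_{j-1}$. Induction gives $\operatorname{Var}f(Z_j)\le C$.

For fixed $Z_{j-1}=z$, both $\sqrt\delta R_j\xi_j$ and $r_j$ are orthogonal projections of $X_j$ in $L^2(\xi_j)$. By (6), the functions $|R_j|$ and $E[|r_j|^2\mid Z_{j-1}=z]^{1/2}$ are $C$-Lipschitz in $z$. They are bounded by $C\sqrt n$. Hence
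$$|R_j|^2/n\approx a_j,\qquad E[\|r_j\|^2\mid Z_{j-1}]\approx E\|r_j\|^2. \tag{15}$$

Next condition on $g_l,b_l,\chi_l$ for $l<j$. Each of
$$g_j,\quad b_j,\quad\chi_j,\quad S_j\xi_j,\quad R_j\xi_j,\quad w_j,\quad r_j$$
is then a centred $C$-Lipschitz function of $(g_j,b_j,\chi_j)$. By the Poincaré inequality, the product $(\cdot,\cdot)$ of any two has conditional variance at most $C/n$. The product of one of them with a vector $y$ determined by the past has mean zero and variance at most $C\|y\|^2/n$.

The conditional covariance of $w_j$ is $(I+\lambda_j^2H_j^TH_j)^{-1}H_j^TH_j$, whose trace is $|R_j|^2$. Thus (15) and (10) give
$$\|R_j\xi_j\|^2\approx\|w_j\|^2\approx a_j,\qquad(b_j,R_j\xi_j)\approx\lambda_ja_j=\lambda_j.$$
The assertions about $\bar w_j$, $g_{j+1}$ and $r_j$ follow. So does the bound on $Z_j$, since $|S_j|^2\le n$ and $k\delta\le6$.

Suppose inductively that $\|p_{j-1}\|^2\approx s_{j-1}$ and $(p_{j-1},v_l)\approx0$ for $l<j$. This holds for $j=1$. Then $\|y_j\|^2\approx s_{j-1}+\delta a_j=s_j+\delta$, and step b) gives
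$$\|v_j\|\approx1,\qquad(y_j,v_j)\approx\sqrt\delta,\qquad(p_j,v_j)\approx0,\qquad\|p_j\|^2\approx s_j.$$
Both $v_j$ and $p_j$ are asymptotically orthogonal to the earlier $v_l$. This completes the induction and shows $\bar v_j\approx v_j$.

Finally, $v_j$ is a combination, with bounded coefficients, of $X_0$ and the vectors $\chi_i$ and $R_i\xi_i$ with $i\le j$. If $\lambda_j=0$, all earlier $\lambda_l$ vanish by Lemma 2.4(2), so $(b_l,v_j)\approx0$. If $\lambda_j>0$, the same lemma gives $a_i=1$ for $i\ge j$. Then $s_{j-1}=s_j=0$, so $j\ge2$, $p_{j-1}=0$ and $v_j=R_j\xi_j$. The stated value of $(b_l,v_j)$ follows. □

**Proposition 3.3.** *For balanced data, w.h.p.*
$$\|GX_k-Z_k\|\le23\omega,\qquad\big|\,\|X_k\|-\sqrt{k\delta}\,\big|\le5\omega,\qquad\|Z_k\|\le3. \tag{16}$$

*Proof.* Let $\hat X=\sqrt\delta\sum_jv_j$, so that $\|\hat X\|\approx\sqrt{k\delta}$. Since $p_k=0$,
$$X_k-\hat X=\sum_jr_j-k^{-1/2}\chi_0.$$
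We have $k^{-1/2}\le\omega/16$. Lemmas 2.4(1) and 3.2 give $\|X_k-\hat X\|\le4.5\,\omega$ w.h.p., which proves the second bound.

By (14) and Lemma 3.2, $Gv_j\approx g_{j+1}+\lambda_j\bar w_{j-1}$, where $\bar w_0=0$. By (13) and (10), $S_j\xi_j\approx g_j+\lambda_j\bar w_j$. Summing and subtracting,
$$G\hat X-Z_k\approx\sqrt\delta\,(g_{k+1}-g_1)+\sqrt\delta\sum_{j=1}^k(\lambda_{j+1}-\lambda_j)\bar w_j.$$
By Lemma 2.4(3), the norm of the right side is asymptotically at most $\sqrt{2\delta}+\sqrt{54}\,\omega<8\omega$. Since $\|G\|_{op}\le3$ w.h.p., the first bound follows. The third is in Lemma 3.2. □

It remains to compute the maps $\varphi_j$ and to find the parameters.

**Lemma 3.4.** *Let $\alpha$ and $\delta$ range over fixed compact intervals, possibly single points. Let $\varphi^\alpha\in\mathcal M$ satisfy*
$$\|\varphi^\alpha(0)\|\le C,\qquad\|\varphi^\alpha(z)-\varphi^{\alpha'}(z)\|\le C|\alpha-\alpha'|(1+\|z\|).$$
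*Suppose that $\varphi^\alpha(z)$ is computable within $\eta$ in time polynomial in $n,|z|,1/\eta$, and that some triple $(\varphi^\alpha,\delta,\lambda)$ is balanced.*

*Then an algorithm with running time polynomial in $n$, using $2k$ products with $G$ and $G^T$, returns $\alpha,\delta,Z$ with the following property. W.h.p., $Z$ and $X=\varphi^\alpha(Z)$ satisfy (16) with its right sides doubled.*

*Proof.* *Evaluation.* Assume that all $\lambda_j$ are positive. We claim that $\varphi_j,H_j,S_j,R_j$ can be evaluated at $z$ within $\eta$, with probability at least $1-\eta$, in time polynomial in $n,|z|,1/\eta$ and $1/\min_j\lambda_j$.

We use backward induction on $j$. On matrices, define
$$\mathcal R(S)=\delta^{-1/2}E[\varphi_j(z+\sqrt\delta S\xi)\xi^T].$$
By Bessel's inequality, $\mathcal R$ satisfies (2) in the Frobenius norm. By Chebyshev's inequality, a sample mean evaluates it to inverse polynomial accuracy with polynomially many calls to $\varphi_j$.

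The matrix $(I+\lambda_j\mathcal R)^{-1}U$ is the fixed point of the contraction
$$S\mapsto S-\tfrac{\mu^2}{4}\big(S+\lambda_j\mathcal R(S)-U\big).$$
By Lemma 2.1(2) and (7), $S_j+\lambda_jR_j$ is a fixed point of
$$U\mapsto\Theta\big((I-\lambda_j\mathcal R)(I+\lambda_j\mathcal R)^{-1}U\big).$$
By (2), this map is a contraction with factor $(1-2\lambda_j\mu)^{1/2}$. Polynomially many steps of the two iterations suffice, and evaluation errors grow at most linearly with the number of steps. We obtain $S_j$, then $R_j$ and $H_j$, and finally $\varphi_{j-1}(z)$ by another sample mean. The recursion has fixed depth $k$, which proves the claim.

*Rounding.* Consider a run with balanced data. W.h.p. all its vectors have bounded norm $\|\cdot\|$, and by Lemma 3.2 its Gram–Schmidt denominators are bounded away from zero. By Lemma 2.2(2)–(3), each of its $k$ steps is then locally Hölder in its inputs and in $(\alpha,\delta,\lambda,s)$. The exponent depends only on $k$, and the constant is polynomial in $n$.

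Hence, for a large constant $c$, errors of size $n^{-c}$ in the parameters and evaluations change the output by $o(1)$. Take a grid of mesh $n^{-c}$ in the parameter box, with all $\lambda_j\ge n^{-c}$. The box has dimension at most $2k+2$, so the grid has polynomially many points. At one of them the computed run satisfies (16) up to $o(1)$, w.h.p.

*Selection.* Call a run successful if its computed output satisfies (16) with the right sides multiplied by $3/2$. At each grid point, make $n$ independent runs on Gaussian matrices that we sample ourselves, and keep the point with the most successes. By Hoeffding's inequality and a union bound, w.h.p. its success probability is $1-o(1)$. The selection is independent of $G$. Run this point once on $G$. □

In the remaining proofs we divide $F$, $L$ and $\varepsilon$ by $\sigma$, so that $\sigma=1$.

**Theorem 3.5.** *Fix $L\ge0$ and $0<\varepsilon\le\sigma$. Let $K\subset\mathbb B$ be nonempty, closed and convex, and let $F_0$ be monotone and $L$-Lipschitz on $K$. A randomized algorithm finds an $\varepsilon$-solution of (1) w.h.p. in time polynomial in $n$. It accesses $A$ only through $O((\sigma/\varepsilon)^8)$ products with $A$ and $A^T$.*

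*Proof.* Take $\mu=\varepsilon/100$ and $k=\lceil\mu^{-8}\rceil$, so that $\omega\le\mu$. Put
$$J=(F_0+N_K+2\mu I)^{-1},\qquad\varphi=J+2\mu I.$$
Monotonicity gives $\langle\Delta z,\Delta\varphi\rangle\ge2\mu(|\Delta J|^2+|\Delta z|^2)$. Also $|\Delta\varphi|^2\le2|\Delta J|^2+|\Delta z|^2$. Thus $\varphi\in\mathcal M$.

Since $J$ takes values in $\mathbb B$, we have $\|\varphi(z)\|^2\le2+\|z\|^2/2$. By (9), $q/k\in[k^{-2},6/k]$. Brouwer's theorem, applied to (11) together with $\delta\mapsto q/k$, gives balanced data.

The value $J(z)$ is computed by the contraction
$$x\mapsto\Pi_K\big(x-\tau(F_0(x)+2\mu x-z)\big),\qquad\tau=2\mu/(L+2\mu)^2.$$
So Lemma 3.4 applies and returns a vector $Z$. Run the contraction for $z=Z$. Its last projection supplies $x\in K$ and $\nu\in N_K(x)$ with
$$\|x-J(Z)\|=o(1),\qquad\|F_0(x)+\nu+2\mu x-Z\|=o(1).$$
Therefore, w.h.p.,
$$\|F_0(x)+\nu-Ax\|\le\|Z-G\varphi(Z)\|+2\mu\|GZ\|+2\mu+o(1)\le84\mu+o(1)<\varepsilon.\qquad\square$$

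**Theorem 3.6.** *Fix $\sigma>2L$ and $0<\varepsilon\le\sigma$. Let $K=\mathbb B$, and let $F_0:\mathbb B\to\mathbb R^n$ be any $L$-Lipschitz map. A randomized algorithm finds an $\varepsilon$-solution of (1) w.h.p. in time polynomial in $n$. It accesses $A$ only through $O((\sigma/\varepsilon)^4)$ products with $A$ and $A^T$, where the implied constant depends on $L/\sigma$.*

*Proof.* Now $L<1/2$. Suppose first that $\|F_0(0)\|>12$. Then w.h.p. $F$ is 4-Lipschitz and $\|F\|\ge8$ on $\mathbb B$. The map $x\mapsto x'=-F(x)/\|F(x)\|$ is a contraction with factor $1/2$, and $x'$ is a $4\|x-x'\|$-solution. This settles that case.

Assume $\|F_0(0)\|\le12$, and extend $F_0$ to $\mathbb R^n$ as $F_0\circ\Pi_{\mathbb B}$. For a multiplier $\alpha\in[1/2,30]$ put
$$\varphi^\alpha=(F_0+\alpha I)^{-1}.$$
Its values are computed by the contraction $x\mapsto(z-F_0(x))/\alpha$, which also gives the two bounds required in Lemma 3.4. For $x=\varphi^\alpha(z)$ we have $|\Delta z-\alpha\Delta x|\le L|\Delta x|$, that is,
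$$2\alpha\langle\Delta z,\Delta x\rangle\ge|\Delta z|^2+(\alpha^2-L^2)|\Delta x|^2.$$
Hence $\varphi^\alpha\in\mathcal M$ with $\mu=\min\{1/60,\ 1/4-L^2\}$. Since $|\Delta z|\le(\alpha+L)|\Delta x|$, the same inequality shows that $\varphi^\alpha$ is strongly monotone with modulus $1/(\alpha+L)$.

Take $k=\lceil(400/(\mu\varepsilon))^4\rceil$ and $\delta=1/k$. Apply Brouwer's theorem to (11) together with
$$\alpha\mapsto\Pi_{[1/2,30]}(\alpha+q-1).$$
We show that neither endpoint can occur at a fixed point.

- Let $\alpha=30$. Then $\|X_k\|\le(\|Z_k\|+12)/29$, so (9) gives $q<1$.
- Let $\alpha=1/2$. By Lemma 2.2(2), every $\varphi_j$ is strongly monotone with modulus $1/(1/2+L)>1$. All singular values of $H_j$ therefore exceed one, and $\lambda_j=0$ would give $a_j>1$. By (10), every $a_j$ equals one, so $q>1$.

Thus $\alpha$ is interior, $q=1=k\delta$, and the data are balanced.

Take $\alpha,Z,X$ from Lemma 3.4 and put $x=X/\|X\|$. Then $\alpha x\in N_{\mathbb B}(x)$, and w.h.p. $\|x-X\|\le10\omega$. The map $F_0+\alpha I-G$ is w.h.p. 34-Lipschitz, and its value at $X$ is $Z-GX$. Hence
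$$\|F_0(x)+\alpha x-Ax\|\le46\omega+340\omega+o(1)<\varepsilon.$$
Computing $X$ within $o(1)$ does not affect this bound. □

## 4. Sharpness of the Threshold

We use two published results.

**(R)** (Rubinstein [14], strengthening [8].) There are constants $M\ge1$, $\varepsilon_0\in(0,1)$ and $c_0>0$ with the following property. Let $\mathcal E$ be a Euclidean space of large dimension $m$, and fix a ball of radius $t$ in it. Suppose that a randomized algorithm, for every $M$-Lipschitz map $\psi$ from $\mathcal E$ into that ball, finds a point with $\|\psi(u)-u\|\le t\varepsilon_0$ with probability at least $2/3$. Then it makes at least $2^{c_0m}$ evaluations of $\psi$ in the worst case. This is the query bound for Euclidean approximate fixed points on a cube, after rescaling and composing with the projection onto the cube.

**(G)** (Gordon [7]; see [18] for this form.) Let $g,b$ be independent standard Gaussian vectors. For every nonempty compact set of pairs $(x,z)\in\mathbb R^n\times\mathbb R^n$ and every real $\gamma$, with minima taken over that set,
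$$P\big(\min\|Gx-z\|<\gamma\big)\le2P\Big(\min\big\{\big\|\,\|x\|g-z\big\|+(b,x)\big\}\le\gamma\Big).$$

**Theorem 4.1.** *Let $K=\mathbb B$ and $0<\sigma<2L$. There are $\varepsilon,c>0$ such that the following holds for all large $n$. Suppose that a randomized algorithm finds an $\varepsilon$-solution of (1) with probability at least $3/4$ for every $L$-Lipschitz $F_0$. Then it makes at least $2^{cn}$ evaluations of $F_0$ in the worst case, even if it is given $A$. When all $n_i=1$, the hard operators come from games whose losses are convex in each player's own variable.*

*Proof.* We may take $\sigma=1$ and, decreasing $L$ if necessary, $1/2<L<1$.

*The operators.* Choose $t\in(0,1/4)$ and $\kappa\in(0,1)$ with
$$(1-16t^2)^{-3/2}-L+\kappa(M+1)\le L. \tag{17}$$
This is possible because $2L>1$. For a small constant $\eta>0$, fixed below, split the coordinates into $\lfloor\eta n\rfloor$ groups of size at least two. Let $\mathcal E$ be the space of vectors that are constant on each group, with the norm $\|\cdot\|$.

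Take $\psi$ as in (R), for a ball of radius $t$ whose centre has norm $2t$. Thus $t\le\|\psi\|\le3t$. For $u\in\mathcal E$, let $\bar u$ be its projection onto $4t\mathbb B$. Define
$$\Phi(u)=\big((1-\|u\|^2)^{-1/2}-L\big)u\quad(\|u\|<1),\qquad f(u)=\Phi(\bar u)+\kappa(\psi(\bar u)-\bar u).$$
By (17), $f$ is $L$-Lipschitz. Writing $x=u+y$ with $u\in\mathcal E$ and $y\perp\mathcal E$, put
$$F_0(x)=Ly-f(u).$$
Then $F_0$ is $L$-Lipschitz, $\|F_0\|\le2$ on $\mathbb B$, and an evaluation of $F_0$ costs one evaluation of $\psi$.

The projection of a coordinate vector onto $\mathcal E$ has squared Euclidean length at most $1/2$. Hence the $i$-th component of $F_0$ is nondecreasing in the $i$-th coordinate. Integrating it in that coordinate gives the convex losses in the last assertion.

*A deterministic estimate.* Call $(x,\alpha)\in\mathbb B\times[0,6]$ *bad* if
$$\alpha(1-\|x\|)=0\qquad\text{and}\qquad\|\psi(u)-u\|\ge t\varepsilon_0.$$
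Put $s=\|x\|$, $r=\|y\|$, $\beta=L+\alpha$ and $w=\alpha u-f(u)$. Then
$$z:=F_0(x)+\alpha x=\beta y+w,\qquad\|z\|\le8.$$
We claim that there is $\theta\in(0,1)$, independent of $n,\eta,\psi$, such that every bad pair satisfies
$$(\beta r-s\tau)^2+\|u\|^2(1-\tau^2)+\|w\|^2\ge\theta^2\qquad\text{for all }\tau\in[-1,1]. \tag{18}$$

Suppose that (18) fails for a small $\theta$. Since $\kappa t\le\|f(0)\|\le\theta+7\|u\|$, we have $s\ge\|u\|\ge\kappa t/14$. Hence $1-|\tau|=O(\theta)$, and since $\beta r\ge0$, also $\beta r=s+O(\theta)$. As $\beta\le7$, the number $r$ is bounded away from zero, and
$$\beta=s/r+O(\theta).$$
Since $s/r\ge1>L$, this forces $\alpha>0$, and so $s=1$. Then $r=(1-\|u\|^2)^{1/2}$ and
$$\|\Phi(u)-f(u)\|\le\|w\|+O(\theta)=O(\theta).$$
If $\|u\|>4t$, the component of $\Phi(u)-f(u)$ along $u$ is at least $\kappa(4t-3t)=\kappa t$. If $\|u\|\le4t$, then $\|\Phi(u)-f(u)\|=\kappa\|u-\psi(u)\|\ge\kappa t\varepsilon_0$. Both are impossible for small $\theta$, which proves (18).

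*The random matrix.* Choose $\eta$ with $4\sqrt\eta\le\theta^2/20$. W.h.p. the vectors $g,b$ of (G) lie within $2\sqrt\eta$ of orthonormal vectors $\bar g,\bar b\perp\mathcal E$. For a bad pair, write $(\bar g,y)=r\tau$ with $|\tau|\le1$. Then $(\bar b,x)^2\le r^2(1-\tau^2)$, and
$$\|s\bar g-z\|^2-(\bar b,x)^2\ge s^2-2s\beta r\tau+\beta^2r^2+\|w\|^2-r^2(1-\tau^2).$$
The right side equals the left side of (18). Also $\|s\bar g-z\|+|(\bar b,x)|\le10$. Consequently, for all bad pairs at once,
$$\|sg-z\|+(b,x)\ge\theta^2/10-4\sqrt\eta\ge\theta^2/20.$$
By (G), w.h.p. every bad pair satisfies $\|Gx-z\|>\theta^2/25$. This holds uniformly in $\psi$.

*The reduction.* Let $\varepsilon=\theta^2/50$. An $\varepsilon$-solution $x$ has a normal vector $\alpha x$ with $\alpha\ge0$ and $\alpha(1-\|x\|)=0$. W.h.p. every such pair satisfies $\|Gx-z\|\le2\varepsilon$, and hence $\alpha\le6$. The pair cannot be bad, so $\|\psi(u)-u\|<t\varepsilon_0$.

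Sampling $A$, running the assumed algorithm and projecting its output onto $\mathcal E$ therefore solves the problem in (R) with probability at least $3/4-o(1)$. So at least $2^{c_0\lfloor\eta n\rfloor}$ evaluations are needed. □

**Remark 4.2.** For general $K$, no fixed amount of noise can replace monotonicity in Theorem 3.5. Given $L,\sigma>0$, take $\mathcal E$ as above, $K=\mathbb B\cap\mathcal E$, a map $\psi:\mathcal E\to K$ from (R), and $F_0=\kappa(I-\psi)$ with $\kappa=L/(M+1)$. The compression of $A$ to $\mathcal E$ has norm at most $4\sqrt\eta$ w.h.p. Pairing the residual of an $\varepsilon$-solution with $x-\psi(x)$ gives
$$\kappa\|x-\psi(x)\|\le\varepsilon+4\sigma\sqrt\eta.$$
For small constants $\varepsilon$ and $\eta$, (R) again gives an exponential lower bound.

We close with the limits of these results.

1. The borderline case $\sigma=2L$ is not decided.
2. Only the number of products with the random matrix is independent of $n$. The remaining work is polynomial, with a large degree that depends on $\varepsilon/\sigma$ and $L/\sigma$. The method is not proposed as a practical solver, and we make no claim about the iteration count of the method in [10].
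3. The lower bound concerns variational equilibria and evaluations of $F_0$. Other solutions of the GNEP might be easier to find.
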